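\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restated}[2]{\medskip\par\noindent\textbf{#1~\ref{#2}.}\itshape}{\par}

\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\PDL}{\ensuremath{\mathsf{PDL}}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\nmW}{\nm_{\W}}

\title{A Short Proof of the Characterization of System~P\\ in Preferential Propositional Dependence Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Sauerwald and Kontinen on preferential models for propositional dependence logic over a fixed finite set of variables. Such a model satisfies System~P exactly when every state whose team has at least two valuations lies above a state labelled by a proper subteam, and exactly when every minimal model of a disjunction is a minimal model of a disjunct. The earlier proof constructs formulas that bound the cardinality of teams. We instead apply the rule (Or) directly to the disjunctive normal form of a team, with a single constancy atom as the conclusion. The proof is self-contained.
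\end{abstract}

\section{Introduction}
We simplify the proof of the main theorem of \citet{SK24}. That theorem determines which preferential models for propositional dependence logic, over a finite set of variables, validate System~P.

Dependence logic \citep{V07} evaluates formulas on \emph{teams}, that is, on sets of assignments. Its propositional version is studied in detail by \citet{YV16}. A team satisfies a disjunction if it can be divided into two parts, one for each disjunct. Thus a team may satisfy a disjunction and neither of its disjuncts.

This affects non-monotonic reasoning in the sense of \citet{KLM90}, where $A\nm B$ means that the most preferred models of $A$ satisfy $B$. Over classical logic, every such relation obeys System~P, which consists of the cumulative rules of System~C and the rule (Or) for reasoning by cases. Sauerwald and Kontinen showed that over teams System~C remains valid, while (Or) can fail. For dependence logic, their Theorem~18 states that System~P is equivalent to each of two conditions:
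\begin{itemize}
\item[$(\triangle)$] below every state whose team has at least two valuations, there is a state labelled by a proper subteam;
\item[$(\star)$] every minimal model of a disjunction is a minimal model of one of the disjuncts.
\end{itemize}
The theorem appears again, with the same argument, in \citet[Theorem~16]{SMK25}. We know of no other proof. The subsequent representation theorems of \citet{KMS26} concern System~C.

The substantial implication leads from (Or) to $(\triangle)$. Both the earlier proof and ours use the disjunctive normal form $\Theta_X$ of a team $X$, whose models are the subteams of $X$. The earlier proof writes $|X|=l+k$, and builds two further formulas that define the subteams of $X$ with at most $l$ and at most $k$ elements. It then shows that these formulas refute (Or) if $(\triangle)$ fails at $X$.

Our observation is that $\Theta_X$ is already the disjunction to which (Or) should be applied. Take a variable $p$ that is not constant on $X$. Each disjunct of $\Theta_X$ fixes the value of $p$. By (Or), the variable $p$ is therefore constant on the most preferred subteams of $X$, and so these subteams are proper. No counting is needed.

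This step is the contribution of the paper. The other two implications follow Sauerwald and Kontinen, who also used a constancy atom to refute (Or) for the monotonic entailment relation (their Example~6 and Proposition~13). Appendix~\ref{app} proves everything from the definitions, including the standard background facts.

\section{Propositional Dependence Logic}
\noindent\textbf{Syntax and Team Semantics.}
As in the earlier proof, a non-empty finite set $N$ of propositional variables is fixed throughout. A \emph{valuation} is a map $v\colon N\to\{0,1\}$, and a \emph{team} is a set of valuations.

\begin{definition}
The formulas of \emph{propositional dependence logic} (\PDL) are generated by
\[
A::= p\mid\neg p\mid\bot\mid\top\mid\dep{\vec a,p}\mid A\land A\mid A\lor A,
\]
where $p\in N$ and $\vec a$ is a possibly empty tuple of variables from $N$. Every team satisfies $\top$, and only the empty team satisfies $\bot$. The remaining clauses are:
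\begin{itemize}
\item $X\models p$ iff $v(p)=1$ for all $v\in X$;
\item $X\models\neg p$ iff $v(p)=0$ for all $v\in X$;
\item $X\models\dep{\vec a,p}$ iff any two members of $X$ that agree on $\vec a$ agree on $p$;
\item $X\models A\land B$ iff $X\models A$ and $X\models B$;
\item $X\models A\lor B$ iff $X=Y\cup Z$ for some teams $Y\models A$ and $Z\models B$.
\end{itemize}
We write $A\models B$ if every team satisfying $A$ satisfies $B$, and $A\equiv B$ if the converse holds as well.
\end{definition}

For empty $\vec a$ we obtain the \emph{constancy atom} $\dep{p}$, which says that $p$ takes at most one value on the team.

\smallskip\noindent\textbf{Basic Properties.}
For a valuation $v$, let $\chi_v$ be the conjunction of all literals that are true under $v$. For a non-empty team $X$, put
\[
\Theta_X:=\bigvee_{v\in X}\chi_v .
\]
This formula and the following facts are standard; see \citet{YV16}.

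\begin{proposition}\label{prop:basic}
Let $A$ be a \PDL-formula and let $X,Y$ be teams.
\begin{enumerate}[(a)]
\item Empty team property: $\emptyset\models A$.
\item Downward closure: if $X\models A$ and $Y\subseteq X$, then $Y\models A$.
\item If $X\neq\emptyset$, then $Y\models\Theta_X$ iff $Y\subseteq X$.
\end{enumerate}
\end{proposition}

\section{Preferential Dependence Logic}
\noindent\textbf{Models and Entailment.}
The next definition is that of \citet{KLM90}, with teams as interpretations.

\begin{definition}
Let $\St$ be a set of \emph{states}, let $\ell$ assign a team to each state, and let $\prec$ be a strict partial order on $\St$. For a formula $A$, put
\begin{align*}
S(A)&:=\{s\in\St\mid \ell(s)\models A\},\\
M(A)&:=\{s\in S(A)\mid \text{there is no } s'\in S(A)\text{ with } s'\prec s\}.
\end{align*}
The triple $\W=\langle\St,\ell,\prec\rangle$ is a \emph{preferential model} if it has the following property.
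\begin{itemize}
\item[] \emph{[Smoothness]} For every formula $A$ and every $s\in S(A)\setminus M(A)$, there is an $s'\in M(A)$ with $s'\prec s$.
\end{itemize}
Its entailment relation is defined by $A\nmW B$ iff $M(A)\subseteq S(B)$.
\end{definition}

The \emph{minimal models} of $A$ are the teams in $\ell[M(A)]=\{\ell(s)\mid s\in M(A)\}$. Since $M(A)\subseteq S(A)$, we have $A\nmW B$ whenever $A\models B$.

Sauerwald and Kontinen call $\W$ \emph{standard} if its labels are exactly the non-empty teams. We do not need this assumption. Moreover, $\St$ may be infinite, and distinct states may have the same label.

\smallskip\noindent\textbf{Systems C and P.}
A relation $\nm$ satisfies \emph{System~C} if it obeys the first five of the following rules for all formulas $A,B,C$. It satisfies \emph{System~P} if it obeys all six.
\begin{center}
\begin{tabular}{ll}
(Ref) & $A\nm A$.\\
(LLE) & If $A\equiv B$ and $A\nm C$, then $B\nm C$.\\
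(RW) & If $A\models B$ and $C\nm A$, then $C\nm B$.\\
(Cut) & If $A\nm B$ and $A\land B\nm C$, then $A\nm C$.\\
(CM) & If $A\nm B$ and $A\nm C$, then $A\land B\nm C$.\\
(Or) & If $A\nm C$ and $B\nm C$, then $A\lor B\nm C$.
\end{tabular}
\end{center}
Only (Or) places a restriction on the model \citep[Proposition~14]{SK24}. Our verification of this is the usual cumulativity argument \citep{M89,KLM90}.

\begin{proposition}\label{prop:C}
For every preferential model $\W$ for \PDL, the relation $\nmW$ satisfies System~C.
\end{proposition}

\section{Results on System P}
\noindent\textbf{The Characterization.}
In the notation above, the two conditions from the introduction read as follows:
\begin{gather}
\text{if } |\ell(s)|>1,\text{ then there is an } s'\prec s \text{ with } \ell(s')\subsetneq\ell(s);
\tag{$\triangle$}\label{eq:tri}\\
\ell[M(A\lor B)]\subseteq \ell[M(A)]\cup\ell[M(B)].
\tag{$\star$}\label{eq:star}
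\end{gather}

\begin{theorem}[Sauerwald and Kontinen]\label{thm:main}
For every preferential model $\W=\langle\St,\ell,\prec\rangle$ for \PDL\ over the finite set $N$, these conditions are equivalent:
\begin{enumerate}[(i)]
\item $\nmW$ satisfies System~P.
\item \eqref{eq:tri} holds for all states $s$.
\item \eqref{eq:star} holds for all formulas $A,B$.
\end{enumerate}
\end{theorem}

We prove the cycle (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(i). The second step yields $M(A\lor B)\subseteq M(A)\cup M(B)$, so the theorem also holds if \eqref{eq:star} is read as an inclusion between sets of states. The next example shows the first step on a small team.

\begin{example}
Let $N=\{p,q\}$, and let $X$ consist of the two valuations that give $p$ and $q$ the same value. Then $\Theta_X=(p\land q)\lor(\neg p\land\neg q)$. Both disjuncts entail $\dep{p}$, so (Or) gives $\Theta_X\nmW\dep{p}$. As $X\not\models\dep{p}$, no state labelled by $X$ belongs to $M(\Theta_X)$. By smoothness, each such state lies above a member of $M(\Theta_X)$, whose label is a proper subteam of $X$.
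\end{example}

The proof also shows that, for preferential models, the rule (Or) can be replaced by an axiom scheme.

\begin{corollary}\label{cor:const}
Let $\W$ be a preferential model for \PDL\ over the finite set $N$. Then $\nmW$ satisfies System~P iff $A\nmW\dep{p}$ for all formulas $A$ and all $p\in N$.
\end{corollary}

\noindent\textbf{Relation to the Earlier Proof.}
For (i)$\Rightarrow$(ii), \citet{SK24} and \citet{SMK25} use the formulas
\[
\Theta_X\land(\underbrace{\theta\lor\dots\lor\theta}_{m\text{ copies}}),
\qquad\text{where }\theta=\bigwedge_{p\in N}\dep{p},
\]
for $m=l$ and $m=k$, with $|X|=l+k$ and $1\le l\le k$. One has to determine the models of both formulas, check that the first entails the second, and check that $X$ is a minimal model of their disjunction but no model of the second. Our proof removes these formulas and the verifications that go with them. In their place it uses only that $p$ and $\neg p$ each entail $\dep{p}$.

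There are two smaller differences. The earlier papers also prove (iii)$\Rightarrow$(ii), through a lemma on splitting teams; a cycle of implications makes this unnecessary. Furthermore, their argument for (i)$\Rightarrow$(ii) identifies states with their labels, and needs an additional appeal to smoothness when labels repeat. Ours works with states throughout.

\section{Conclusion}
The characterization of System~P in preferential propositional dependence logic comes down to one fact: reasoning by cases forces every variable to be constant on minimal teams. The proof uses a non-classical formula at exactly one point, namely the atom $\dep{p}$ in (i)$\Rightarrow$(ii). Some use of dependence atoms is unavoidable, since the theorem fails for team-based propositional logic without them \citep{SMK25}.

\appendix
\section{Supplementary Material}\label{app}

\subsection{Proofs of the Background Facts}

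\begin{restated}{Proposition}{prop:basic}
All \PDL-formulas (a) hold in the empty team and (b) are downward closed. (c) For $X\ne\emptyset$, the models of $\Theta_X$ are the subteams of $X$.
\end{restated}
\begin{proof}
We obtain (a) and (b) by induction on the formula. The clauses for literals, constants and dependence atoms are universal conditions on the members of the team, so both claims hold for them. Conjunction preserves both claims. For disjunction, use $\emptyset=\emptyset\cup\emptyset$, and note that $Y\subseteq X_1\cup X_2$ implies $Y=(Y\cap X_1)\cup(Y\cap X_2)$.

For (c), the models of $\chi_v$ are $\emptyset$ and $\{v\}$. So the models of $\Theta_X$ are the unions $\bigcup_{v\in X}Y_v$ with $Y_v\subseteq\{v\}$, that is, the subteams of $X$.
\end{proof}

\begin{restated}{Proposition}{prop:C}
For every preferential model $\W$ for \PDL, the relation $\nmW$ satisfies System~C.
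\end{restated}
\begin{proof}
(Ref) holds because $M(A)\subseteq S(A)$. (LLE) holds because $A\equiv B$ gives $M(A)=M(B)$, and (RW) because $A\models B$ gives $S(A)\subseteq S(B)$.

For (Cut) and (CM), it suffices to show that $A\nmW B$ implies $M(A)=M(A\land B)$. The assumption gives $M(A)\subseteq S(A\land B)\subseteq S(A)$, and hence $M(A)\subseteq M(A\land B)$. By smoothness, every state in $S(A\land B)\setminus M(A)$ lies above a member of $M(A)\subseteq S(A\land B)$, and so is not in $M(A\land B)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{restated}{Theorem}{thm:main}
For every preferential model $\W$ for \PDL\ over the finite set $N$, these conditions are equivalent: (i) $\nmW$ satisfies System~P; (ii) \eqref{eq:tri} holds for all states; (iii) \eqref{eq:star} holds for all formulas.
\end{restated}
\begin{proof}
\emph{(i)$\Rightarrow$(ii).}
Let $X=\ell(s)$ have at least two members, and choose $p$ with $X\not\models\dep{p}$. Each disjunct $\chi_v$ of $\Theta_X$ has $p$ or $\neg p$ as a conjunct, so $\chi_v\nmW\dep{p}$. Repeated use of (Or) gives
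\begin{equation}\label{eq:key}
\Theta_X\nmW\dep{p}.
\end{equation}
By \eqref{eq:key} and Proposition~\ref{prop:basic}(c), every state in $M(\Theta_X)$ is labelled by a proper subteam of $X$. In particular $s\in S(\Theta_X)\setminus M(\Theta_X)$. Smoothness yields an $s'\in M(\Theta_X)$ with $s'\prec s$, as required.

\smallskip
\emph{(ii)$\Rightarrow$(iii).}
Let $s\in M(A\lor B)$. Then $|\ell(s)|\le 1$, since otherwise the state $s'\prec s$ given by \eqref{eq:tri} would lie in $S(A\lor B)$ by downward closure. Write $\ell(s)=Y\cup Z$ with $Y\models A$ and $Z\models B$. As $|\ell(s)|\le1$, one of the two parts equals $\ell(s)$; by symmetry, assume it is $Y$. Then $s\in S(A)$. The empty team property gives $S(A)\subseteq S(A\lor B)$, so $s\in M(A)$. Thus $M(A\lor B)\subseteq M(A)\cup M(B)$, and applying $\ell$ gives \eqref{eq:star}.

\smallskip
\emph{(iii)$\Rightarrow$(i).}
If all minimal models of $A$ and all minimal models of $B$ satisfy $C$, then by \eqref{eq:star} so do all minimal models of $A\lor B$. This is (Or), and Proposition~\ref{prop:C} supplies the other rules.
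\end{proof}

\subsection{Proof of Corollary~\ref{cor:const}}

\begin{restated}{Corollary}{cor:const}
Let $\W$ be a preferential model for \PDL\ over the finite set $N$. Then $\nmW$ satisfies System~P iff $A\nmW\dep{p}$ for all formulas $A$ and all $p\in N$.
\end{restated}
\begin{proof}
Under System~P, property \eqref{eq:tri} and downward closure give $|\ell(s)|\le1$ for all $s\in M(A)$, so $A\nmW\dep{p}$. Conversely, the scheme contains \eqref{eq:key}, which is the only consequence of (i) used in deriving (ii). Hence (ii) holds, and with it (i).
\end{proof}

\end{document}
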